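\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[margin=26mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\W}{\mathcal{W}_k}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Qb}{\overline{\mathbf{Q}}}
\newcommand{\bb}{\overline{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathcal{H}_{\varepsilon}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mom}{mom}

\title{Instance-optimal label shift quantification under misspecification and contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study robust estimation of $k$ class proportions under label shift. In Lecestre's deviation inequality, we replace the complexity term $k\log(n/k)$ by an explicit effective dimension between $1$ and $k$, identify the right multiplicative constant, and allow adversarial outliers. For every family of class distributions, beyond an explicit sample size, the resulting dependence on the sample size, the confidence level and the misspecification is minimax up to universal constants. One estimator attains these rates, and their local versions, without tuning. We also determine the minimax error of every family under Huber contamination up to a factor $k^{o(1)}$.
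\end{abstract}

\section{Introduction}

A classifier is often used on a population whose class frequencies differ from those of its training data. How well the new frequencies can be recovered from imperfect data depends on the classes themselves, and not only on their number.

\begin{example}
A laboratory tracks several hundred strains of a pathogen from unlabelled assays. Its reference profiles are slightly wrong and a few assays are corrupt. Two strains respond almost identically, while the others are easy to recognize. A bound that multiplies the number of strains by the difficulty of the hardest pair treats every strain as if it were one of those two.
\end{example}

Let $\W$ be the simplex of probability vectors on $[k]=\{1,\dots,k\}$, with $k\geq2$. We call \emph{family} a collection $\Q=(Q_1,\dots,Q_k)$ of linearly independent distributions, which model the covariates of each class. Under label shift the target covariates have law $\Q_\beta=\sum_i\beta_iQ_i$ for some $\beta\in\W$, and quantification is the estimation of $\beta$. The usual methods are maximum likelihood \cite{saerens,garg} and moment matching \cite{lipton,dussap}.

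Lecestre \cite[Theorems 3.4 and 4.3]{lecestre} showed that $\rho$-estimators, which here include the maximum likelihood estimator, are robust. For independent observations with arbitrary laws $P_1,\dots,P_n$ and any $\bb\in\W$, they satisfy
\begin{equation}\label{eq:old}
C(\Q)\|\hat\beta-\bb\|_1^2\leq\frac1n\sum_{j=1}^nh^2(P_j,\Q_{\bb})+\frac{k\log(n/k)+\xi}{n}
\end{equation}
with probability at least $1-e^{-\xi}$, where $h$ is the Hellinger distance. Adversarial contamination was left open. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy \cite{compton} have since bounded the local Hellinger entropy of such mixture models by a multiple of $k$, which removes the logarithm from the density estimation rate. On finite sample spaces, Bing et al.\ \cite{bing} obtained $\ell_1$ bounds of order $\sqrt{k/n}$ times a condition number when the weights are not too small, with refinements under sparsity. These bounds multiply a number of classes by a worst-case conditioning.

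In a correctly specified model, the natural benchmark is instead the Cram\'er--Rao matrix. Its attainment by averages of unbiased features, and the minimax choice of these features, go back to Boes \cite{boes66,boes67}. Such averages are not robust. For a single linear functional on a convex model, robust or not, the minimax rate is given by a two-point modulus \cite{donoho,juditsky}. For the whole vector $\beta$, that modulus can be too small by a factor $\sqrt k$.

We prove three results on the robust vector problem.
\begin{itemize}
\item Theorem \ref{th:upper} gives \eqref{eq:old} with an effective dimension $d(\Q)\in[1,k]$ in place of $k\log(n/k)$, with an explicit constant, and with adversarial outliers. The dimension $d(\Q)$ can stay bounded as $k$ grows. The theorem also gives a bound localized around $\bb$.
\item Theorem \ref{th:lower} gives matching lower bounds for each family, jointly in the sample size, the confidence level and the misspecification.
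\item Theorem \ref{th:huber} shows that under Huber contamination, for each family, sample size and contamination rate, the lower bound from Fano's inequality is attained up to a factor $e^{C\sqrt{\log k}}$.
\end{itemize}

\section{Statistical framework}

Let $X_1,\dots,X_n$ be independent variables in a measurable space $\mathscr X$, with laws $P_1,\dots,P_n$. An adversary who sees them all may replace at most $o$ of them before they are observed. The framework of \cite{lecestre} is the case $o=0$. We write
\[ h^2(P,P')=\frac12\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2,\qquad H(\beta)=\sum_{j=1}^nh^2(P_j,\Q_\beta),\qquad Pg=\int g\,dP. \]
The vectors $e_i$ are the vertices of $\W$, and $\W^*$ is its relative interior. The letters $c,C,C_0,\dots$ denote positive universal constants, and $c,C$ may change between occurrences. As in \cite{lecestre}, there are two settings.
\begin{description}
\item[Setting A.] We are given a family $\Q$, which may only approximate the true class distributions.
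\item[Setting B.] We are given a predictor $f:\mathscr X\to\W$ and source proportions $\alpha\in\W^*$.
\end{description}

\subsection{The effective dimension}

Let $q=(q_1,\dots,q_k)^\top$ be the densities of $\Q$ with respect to some measure $\mu$. For $\beta\in\W^*$, set
\[ J(\beta)=\int\frac{qq^\top}{\beta^\top q}\,d\mu,\qquad\Sigma(\beta)=J(\beta)^{-1}-\beta\beta^\top . \]
The matrix $J(\beta)$ is finite because $q_i/\beta^\top q\leq1/\beta_i$, and invertible by linear independence. The matrix $\Sigma(\beta)$ is the Cram\'er--Rao bound for one observation.

A \emph{ball} is a set $B=B(a,R)=\{\beta\in\W:\|\beta-a\|_1\leq R\}$ with $a\in\W$ and $R>0$. Define
\[ \Gamma(B)=\sup_{\beta\in B\cap\W^*}\sum_{i=1}^k\sqrt{\Sigma_{ii}(\beta)},\qquad
\Lambda(B)=\sup_{\beta\in B\cap\W^*}\ \max_{v\in\{-1,1\}^k}\sqrt{v^\top\Sigma(\beta)v}. \]
The simplex is a ball of radius $2$. For that ball we write $\Gamma(\Q)$ and $\Lambda(\Q)$, and we define the \emph{effective dimension}
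\[ d(\Q)=\Gamma(\Q)^2/\Lambda(\Q)^2 . \]

\begin{lemma}\label{lem:basic}
Let $B=B(a,R)$.
\begin{enumerate}
\item[(i)] We have $\Lambda(B)\leq\Gamma(B)\leq\sqrt k\,\Lambda(B)$, so that $1\leq d(\Q)\leq k$. If $R\leq2$, then $\Lambda(B)^2\geq R/4$.
\item[(ii)] For $t\geq1$, we have $\Gamma(B(a,tR))\leq\sqrt t\,\Gamma(B)$ and $\Lambda(B(a,tR))\leq\sqrt t\,\Lambda(B)$.
\item[(iii)] If $\|\beta-\beta'\|_1\leq L\,h(\Q_\beta,\Q_{\beta'})$ for all $\beta,\beta'\in\W$, then $\Lambda(\Q)\leq L$.
\end{enumerate}
\end{lemma}

See Section \ref{sec:basic} for the proof. By \cite[Lemma 3.3]{lecestre}, one may take $L=2\sqrt2/\Delta^*$, where $\Delta^*>0$ is the smallest total variation distance between mixtures of disjoint sets of classes. In particular $\Gamma$ and $\Lambda$ are finite.

\section{Label shift quantification in Setting A}\label{sec:A}

\subsection{Our estimator}

Call $g:\mathscr X\to\mathbb R^k$ an \emph{unbiased feature} if it is square integrable under each $Q_i$ and $Q_ig=e_i$. Then $\Q_\beta g=\beta$, so one could apply a robust mean estimator to $g$. The difficulty is that the best feature depends on the unknown $\beta$. Duality provides one feature whose total variance is controlled by $\Gamma^2$. It also provides, for each direction $v$, a feature whose variance in that direction is controlled by $\Lambda^2$. However, the latter changes with $v$, and a union bound over the $2^k$ directions brings back the dimension $k$.

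We use the first feature only to build a confidence set. This set need not have a small diameter, but we show that its metric entropy has no dependence on $k$. It therefore yields a short list of candidates, and the directional features are needed only to compare these.

\begin{prop}\label{prop:step}
Let $B$ be a ball of radius at most $2$ and let $n,m\geq1$ be integers. There is an estimator $\tilde\beta$, with finitely many values in $B$, such that if $o=0$, $\bb\in B$ and $H(\bb)\leq m$, then with probability at least $1-e^{-m}$,
\[ \|\tilde\beta-\bb\|_1\leq C_0\,\frac{\Gamma(B)+\Lambda(B)\sqrt m}{\sqrt n}. \]
\end{prop}

Section \ref{sec:step} contains the proof. Our estimator $\hat\beta$ repeats this step on successively updated balls, and then compares the results over values of $m$ and over subsamples. Its full definition is in Section \ref{sec:upper}.

\subsection{Results}

\begin{theorem}\label{th:upper}
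For each family $\Q$ and each $n\geq1$ there is an estimator $\hat\beta$, depending only on $\Q$ and the observations, with the following property. For all $P_1,\dots,P_n$, $o\geq0$, $\bb\in\W$ and $\xi>0$, both statements below hold with probability at least $1-e^{-\xi}$.
\begin{itemize}
\item For every family $\Qb$, and in particular for $\Qb=\Q$,
\begin{equation}\label{eq:global}
\|\hat\beta-\bb\|_1^2\leq C\Lambda(\Qb)^2\bigg[\frac1n\sum_{j=1}^nh^2(P_j,\Qb_{\bb})+\max_{i}h^2(Q_i,\overline Q_i)+\frac{d(\Qb)+o+\xi}{n}\bigg].
\end{equation}
\item For every ball $B\ni\bb$ of radius $R\leq2$,
\begin{equation}\label{eq:local}
\Phi:=\frac{\Gamma(B)+\Lambda(B)\sqrt{H(\bb)+o+\xi}}{\sqrt n}\leq R\quad\Longrightarrow\quad\|\hat\beta-\bb\|_1\leq C\Phi .
\end{equation}
\end{itemize}
\end{theorem}

We prove this in Section \ref{sec:upper}. Inequality \eqref{eq:global} implies, for $\hat\beta$, both inequalities of \cite[Theorem 3.4]{lecestre}. Converting the optimal Hellinger rate of \cite{compton} with the best constant $L$ gives a squared error of order $L^2(k+\xi)/n$. By Lemma \ref{lem:basic}, our bound is never of larger order. For classes with disjoint supports, $\Lambda=1$ and $d=k-1$, and the two agree. In the next example ours is smaller by a factor of order $k$.

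\begin{example}
Let $K=k-2\geq2$, $\kappa=K^{-1/2}$ and $\mathscr X=\{0,*\}\cup[K]$. With $U$ uniform on $[K]$, consider the classes
\begin{equation}\label{eq:example}
Q_\pm=\tfrac13\delta_0+\tfrac{1\pm\kappa}3\delta_*+\tfrac{1\mp\kappa}3U,\qquad Q_i=\delta_i\quad(i\in[K]).
\end{equation}
The only unbiased feature is
\[ g_\pm=\tfrac32\big(\mathbf 1_0\pm\sqrt K(\mathbf 1_*-\mathbf 1_0)\big),\qquad g_i=\mathbf 1_i-(2\cdot\mathbf 1_0-\mathbf 1_*)/K, \]
and $\Sigma(\beta)$ is its covariance, by \eqref{eq:CR} below. For every $\beta$,
\begin{equation}\label{eq:examplebound}
\sum_l(\Q_\beta g_l^2)^{1/2}\leq6\sqrt K+\sqrt K+2\leq9\sqrt K .
\end{equation}
At $\beta_+=\beta_-=1/2$ the variance of $g_+-g_-$ is $6K$, so $\Lambda^2\geq6K$ by continuity and by convexity in $v$. Hence $d(\Q)\leq14$. At fixed confidence, \eqref{eq:global} gives an error of order $\sqrt{k/n}$, whereas conversion of the Hellinger rate gives at best $k/\sqrt n$.
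\end{example}

We turn to optimality. For a set $\mathcal M$ of pairs $(\beta,P)$, let $\mathcal R_\xi(\mathcal M)$ be the infimum of the $r$ for which some estimator satisfies $P^{\otimes n}(\|\hat\beta-\beta\|_1>r)\leq e^{-\xi}$ for all $(\beta,P)\in\mathcal M$. Put
\[ \mathcal M(B,\eta)=\{(\beta,P):\beta\in B,\ h(P,\Q_\beta)\leq\eta\}. \]

\begin{theorem}\label{th:lower}
For every family, every ball $B$ of radius $R\leq2$, and all $n\geq1$, $\eta\geq0$ and $\xi\geq3$,
\[ \mathcal R_\xi(\mathcal M(B,\eta))\geq c\min\bigg\{\frac{\Gamma(B)}{\sqrt n},\frac R{\sqrt{\log k}}\bigg\}+c\min\bigg\{\Lambda(B)\sqrt{\eta^2+\frac\xi n},\,R\bigg\}. \]
\end{theorem}

The proof is in Section \ref{sec:lower}. Thus the single estimator $\hat\beta$ is minimax up to universal constants on every ball for which $\Phi\leq R$ (with $H=n\eta^2$, $o=0$) and $\Gamma(B)^2\log k\leq nR^2$. On the whole simplex the two theorems give the following.

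\begin{coro}\label{cor:rate}
For every family $\Q$ and all $n\geq\Gamma(\Q)^2\log k$, $\eta\geq0$ and $\xi\geq3$,
\[ \mathcal R_\xi(\mathcal M(\W,\eta))\asymp\min\bigg\{1,\ \Lambda(\Q)\sqrt{\eta^2+\frac{d(\Q)+\xi}n}\bigg\}, \]
with universal constants. For smaller $n$ the two sides differ by a factor at most $C\sqrt{\log k}$.
\end{coro}

Finally, consider Huber contamination at a rate $\varepsilon\in(0,1)$, that is, the convex set
\[ \He=\{(\beta,P):\beta\in\W,\ P\geq(1-\varepsilon)\Q_\beta\}. \]
Since $h^2(P,\Q_\beta)\leq\varepsilon$ on $\He$, Theorem \ref{th:upper} applies, with a term $\Lambda\sqrt\varepsilon$. This need not be optimal on the smaller set $\He$: for disjoint supports the right term is $\varepsilon$ \cite{bateni}. To describe the general case, say that pairs $(\beta^a,P^a)\in\He$, $a\in[N]$, $N\geq2$, are \emph{$t$-confusable} if some distribution $\overline P$ satisfies
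\[ \max_a\KL(P^a\|\overline P)\leq t\log N . \]
Their \emph{separation} is $\min_{a\neq b}\|\beta^a-\beta^b\|_1$. Let $\omega_n(\varepsilon)$ be the supremum of the separations of all $(1/n)$-confusable collections. Restricting to $N=2$ gives a two-point modulus of the kind used in \cite{donoho,chen}.

\begin{theorem}\label{th:huber}
For every family and all $n\geq1$ and $\varepsilon\in(0,1)$,
\[ c\,\omega_n(\varepsilon)\leq\mathcal R_3(\He)\leq e^{C\sqrt{\log k}}\,\omega_n(\varepsilon). \]
\end{theorem}

The lower bound is Fano's inequality, and the content of the theorem is the upper bound, proved in Section \ref{sec:huber}. It uses a second estimator, which knows $\varepsilon$ and shortens a list of candidates in about $\sqrt{\log k}$ rounds. Entropy characterizations such as \cite{yang} compare the loss with the information distance. Here no such comparison is available, since distinct values of $\beta$ can produce the same law.

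\section{Label shift quantification in Setting B}\label{sec:B}

\subsection{Results}

As in \cite[Theorem 4.3]{lecestre}, let $\mu$ be a measure such that the $Q_i=\alpha_i^{-1}f_i\cdot\mu$ form a family. Theorem \ref{th:upper} applied to this family gives both inequalities of that theorem with $d$ in place of $k\log(n/k)$. However, our estimator uses $\mu$, while maximum likelihood uses only $f$ and $\alpha$. This cannot be avoided.

\begin{prop}\label{prop:mu}
Let $k\geq4$ be even, let $n\geq k^{3/2}$, and let $\alpha$ be uniform. There is a set of families on one finite space, all with the same Bayes predictor and with $\Gamma(\Q)\leq13\sqrt k$, for which the following holds. For every estimator that is not told the family, there are $\Q$ in the set and $\beta\in\W$ such that
\[ \Q_\beta^{\otimes n}\big(\|\hat\beta-\beta\|_1\geq c\,k^{1/4}\sqrt{k/n}\big)\geq1/3 . \]
\end{prop}

The proof is in Appendix \ref{sec:mu}. When the family is known, Theorem \ref{th:upper} gives an error $C\sqrt{k/n}$. Knowledge of the source covariate distribution is therefore worth a power of $k$, even with a perfect predictor.

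\subsection{Calibration}

Suppose that $f$ is canonically calibrated, meaning that $\mathbb P(Y=i\mid f(X))=f_i(X)$ in the source domain. Let $\nu$ be the source law of $f(X)$, which involves no labels. For bounded $\phi$,
\[ \alpha_i\E[\phi(f(X))\mid Y=i]=\E[f_i(X)\phi(f(X))]. \]
So $f(X)$ has law $Q_i^f(dz)=\alpha_i^{-1}z_i\,\nu(dz)$ in class $i$, an observation used in \cite{garg,lecestre}. Applying Theorem \ref{th:upper} to the variables $f(X_j)$ gives the next statement.

\begin{coro}
Assume that $f$ is canonically calibrated, that $\nu$ is known, and that the $Q_i^f$ are linearly independent. If the $X_j$ are i.i.d.\ under label shift with proportions $\beta^*$, then with probability at least $1-e^{-\xi}$,
\[ \|\hat\beta-\beta^*\|_1^2\leq C\Lambda(\Q^f)^2\,\frac{d(\Q^f)+o+\xi}n . \]
\end{coro}

For $o=0$ and in the range of Corollary \ref{cor:rate}, this rate is optimal among estimators based on the $f(X_j)$.

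\section{Conclusion}

Two functionals of the Cram\'er--Rao matrix determine the optimal form of \eqref{eq:old} for each family, and a multi-point modulus determines the error under Huber contamination up to a factor $k^{o(1)}$. We do not know whether this factor can be made logarithmic. We also leave open the exact rate when $n<\Gamma^2\log k$, and the optimal dependence on the number $o$ of adversarial outliers. Our estimators are not claimed to be computationally efficient.

\appendix

\section{Proofs of Section \ref{sec:A}}

We use Fano's inequality in the following form. If $\KL(\nu_a\|\overline\nu)\leq I$ for all $a\in[N]$, then every test among $\nu_1,\dots,\nu_N$ has average error probability at least $1-(I+\log2)/\log N$. We also use Fan's minimax theorem \cite{fan}: $\inf_y\max_xF=\max_x\inf_yF$ when $F$ is real valued, continuous and concave in $x$ on a compact convex set, and convex in $y$ on a convex set.

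The next three lemmas are proved in Appendix \ref{sec:aux}. We write $\Var_\beta$ for the variance under $\Q_\beta$.

\begin{lemma}\label{lem:design}
For every ball $B$, there are an unbiased feature $g$ and $w\in\W^*$ such that
\[ \max_{\beta\in B}\sum_i\Var_\beta(g_i)/w_i\leq2\Gamma(B)^2 . \]
For every $v\in\{-1,1\}^k$, there is a function $\phi_v$ with $Q_i\phi_v=v_i$ for all $i$ and $\max_{\beta\in B}\Var_\beta(\phi_v)\leq2\Lambda(B)^2$.
\end{lemma}

For odd $M\leq n$, take $M$ disjoint blocks of $\lfloor n/M\rfloor$ observations, and let $\mom_M(\phi)$ be the median of the block averages of $\phi$.

\begin{lemma}\label{lem:mom}
Suppose that $o=0$, that $\sum_jh^2(P_j,P)\leq m$ and that $800m\leq M\leq n$. Let $g$ take values in a Euclidean space and have covariance operator $V$ under $P$. Let $\rho>0$ satisfy $\tr V\leq2n\rho^2$. With probability at least $1-2e^{-M/200}$, for all $v$,
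\[ \big|\mom_M\langle v,g\rangle-\langle v,Pg\rangle\big|\leq48\Big(\rho\|v\|+\sqrt{M/n}\,\|V^{1/2}v\|\Big). \]
\end{lemma}

\begin{lemma}\label{lem:online}
Let $\mathcal P_1,\dots,\mathcal P_N$ be nonempty compact convex sets of distributions on a finite space. There is an estimator $\hat P$ such that, for every $a$ and for $n$ i.i.d.\ observations from any $P\in\mathcal P_a$,
\[ \E\min_{P'\in\mathcal P_a}\KL(P'\|\hat P)\leq\frac{1+\log N}n . \]
\end{lemma}

\subsection{Proof of Proposition \ref{prop:step}}\label{sec:step}

Write $B=B(a,R)$, $\Gamma=\Gamma(B)$ and $\Lambda=\Lambda(B)$. Since $\Lambda\geq R/\sqrt8$, the constant estimator $a$ suffices when $n\leq Cm$. We may therefore assume that $n/m$ exceeds a large universal constant. At the cost of a constant factor, we may also assume that we have two independent samples of size $n$. Put $\rho=\Gamma/\sqrt n$. If $\rho>R$ the estimator $a$ suffices again, so assume $\rho\leq R$.

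\paragraph{Step 1: a confidence set.}
Take $(g,w)$ from Lemma \ref{lem:design}. Give $\mathbb R^k$ the inner product $\langle x,y\rangle=\sum_ix_iy_i/w_i$. Its norm satisfies $\|x\|_1\leq\|x\|$. In Steps 1 to 3, distances, operators and Gaussian laws refer to this inner product. The covariance $V(\beta)$ of $g$ under $\Q_\beta$ has trace at most $2\Gamma^2$ for $\beta\in B$.

With $M=800m+1$ and the first sample, let $\mathcal C$ be the set of $\beta\in B$ such that
\[ \big|\mom_M\langle v,g\rangle-\langle v,\beta\rangle\big|\leq48\Big(\rho\|v\|+\sqrt{M/n}\,\|V(\beta)^{1/2}v\|\Big)\quad\text{for all }v. \]
By Lemma \ref{lem:mom}, $\bb\in\mathcal C$ with probability at least $1-e^{-m}/2$. Put $\delta=5000\rho$. We show that, whatever the data,
\begin{equation}\label{eq:entropy}
\text{every $\delta$-separated subset of $\mathcal C$ has at most $e^{C_1M}$ points.}
\end{equation}
We may assume that $\mathcal C$ contains a point $b_0$.

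\paragraph{Step 2: a representation of the points of $\mathcal C$.}
Let $S_i=Q_i[(g-a)^{\otimes2}]$ for $i\in[k]$, and let $S_0=0$. Then $V(a)=\sum_ia_iS_i$ and $S_i\succeq(e_i-a)^{\otimes2}$. For $t=R/4$, the point $(1-t)a+te_i$ belongs to $B$, and
\[ V((1-t)a+te_i)=(1-t)V(a)+tS_i-t^2(e_i-a)^{\otimes2}\succeq t(1-t)S_i\succeq RS_i/8 . \]
Hence $R\tr S_i\leq16\Gamma^2$. The operators $W_i=2(V(a)+V(b_0)+RS_i)$, $0\leq i\leq k$, thus have trace at most $40\Gamma^2$.

For $\beta\in B$, put $\pi_i(\beta)=(\beta_i-a_i)_+/R$ for $i\in[k]$. These numbers sum to at most $1/2$. Let $\pi_0(\beta)$ complete them to a probability vector. We have
\[ V(\beta)\preceq\sum_i\beta_iS_i\preceq V(a)+R\sum_i\pi_i(\beta)S_i . \]
For $\beta\in\mathcal C$, combining the defining inequalities of $\beta$ and $b_0$ gives, for all $v$,
\[ \langle v,\beta-b_0\rangle\leq96\rho\|v\|+48\sqrt{M/n}\,\Big(\sum_{i=0}^k\pi_i(\beta)\|W_i^{1/2}v\|^2\Big)^{1/2}. \]
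The right side is the support function of the sum of a ball and an ellipsoid. So there are vectors $y,z_0,\dots,z_k$, depending on $\beta$, with
\begin{equation}\label{eq:rep}
\beta=b_0+y+48\sqrt{M/n}\sum_{i=0}^k\pi_i(\beta)W_i^{1/2}z_i,\qquad\|y\|\leq96\rho,\qquad\sum_{i=0}^k\pi_i(\beta)\|z_i\|^2\leq1 .
\end{equation}

\paragraph{Step 3: the entropy bound.}
We combine Maurey's sampling argument \cite{pisier} with Fano's inequality. For $\beta\in\mathcal C$, let $\nu_\beta$ be the law of $(I,Z)$, where $I\sim\pi(\beta)$ and $Z\sim\mathcal N(z_I,\mathrm{Id})$ given $I$. The vector $Y=b_0+48\sqrt{M/n}\,W_I^{1/2}Z$ is a function of $(I,Z)$ that does not depend on $\beta$. By \eqref{eq:rep}, its mean is $\beta-y$, and
\[ \E\|Y-b_0\|^2\leq48^2(M/n)\,80\Gamma^2\leq(430\rho)^2M . \]
It follows that $\|\beta-b_0\|\leq526\rho\sqrt M$, and that the average $\overline Y$ of $s$ independent copies of $Y$ satisfies
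\begin{equation}\label{eq:decode}
\E\|\overline Y-\beta\|\leq96\rho+430\rho\sqrt{M/s}.
\end{equation}

Let $r_j=2^j\delta$ for $j\geq0$. Fix $b\in\mathcal C$, and let $A$ be an $r_j$-separated set of points of $\mathcal C$ within distance $2r_j$ of $b$. Take $s=\lceil4^{-j}M\rceil$. The bound \eqref{eq:decode} is then at most $r_j/8$. By Markov's inequality, the point of $A$ nearest to $\overline Y$ identifies $\beta\in A$ with probability at least $3/4$.

Define a probability vector by $\lambda_i=(\pi_i(b)+w_i)/3$ for $i\in[k]$, so that the remaining mass is $\lambda_0\geq1/2$. Since $|\pi_i(\beta)-\pi_i(b)|\leq|\beta_i-b_i|/R$ for $i\in[k]$, and since $\rho\leq R$, every $\beta\in A$ satisfies
\[ \KL\big(\nu_\beta\,\|\,\lambda\otimes\mathcal N(0,\mathrm{Id})\big)\leq\frac12+\log\sum_{i=0}^k\frac{\pi_i(\beta)^2}{\lambda_i}\leq\frac12+\log\Big(5+\frac{6\|\beta-b\|^2}{R^2}\Big)\leq C(1+j). \]
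Fano's inequality for the laws $\nu_\beta^{\otimes s}$ now yields
\[ \log|A|\leq C(4^{-j}M+1)(1+j). \]

The set $\mathcal C$ lies within $r_{j_0}$ of $b_0$, where $j_0=\lceil\log_4M\rceil$. Refine this cover by maximal $r_j$-separated sets for $j=j_0-1,\dots,1$. Then apply the case $j=0$ in each of the resulting balls. A $\delta$-separated subset of $\mathcal C$ therefore has logarithmic cardinality at most
\[ C\sum_{j<j_0}(4^{-j}M+1)(1+j)\leq C_1M, \]
which is \eqref{eq:entropy}.

\paragraph{Step 4: selection.}
Fix a finite $\delta$-net of $B$ for $\|\cdot\|$. Among its points within $\delta$ of $\mathcal C$, choose by a fixed rule a maximal $3\delta$-separated set $L$. This choice is measurable, because being within $\delta$ of $\mathcal C$ is a closed condition on the block averages. By \eqref{eq:entropy}, $|L|\leq e^{C_1M}$. If $\bb\in\mathcal C$, some $b^*\in L$ satisfies $\|b^*-\bb\|_1\leq4\delta$. If $L$ is empty, return $a$.

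We finish by minimum distance selection, as in \cite{devroye}. Let $\mathcal V$ consist of the sign vectors of $b-b'$ for $b,b'\in L$, with $\mathrm{sign}(0)=1$. Choose an odd $M'$ with $M\leq M'\leq Cm$ and $2e^{2C_1M-M'/200}\leq e^{-m}/2$. Using the second sample, let $\tilde\beta$ minimize over $L$ the criterion
\[ D(b)=\max_{v\in\mathcal V}|\mom_{M'}(\phi_v)-v^\top b| . \]
Condition on the first sample. Lemma \ref{lem:mom} in dimension one and a union bound give $D(\bb)\leq C\Lambda\sqrt{m/n}$ with probability at least $1-e^{-m}/2$. Finally,
\[ \|\tilde\beta-b^*\|_1\leq D(\tilde\beta)+D(b^*)\leq2D(\bb)+8\delta, \]
and so $\|\tilde\beta-\bb\|_1\leq2D(\bb)+12\delta$. \qed

\subsection{Proof of Theorem \ref{th:upper}}\label{sec:upper}

\paragraph{Step 1: confidence regions.}
Given $N\geq2$ observations and an integer $m\geq1$, we build a set $\mathcal S_m\subset\W$.

Let $T=\lfloor\log_2N\rfloor$ and $B_T=\W$, with radius $R_T=2$. For $t=T,\dots,1$, apply Proposition \ref{prop:step} to $B_t$ with parameter $m+t$ and $n_t=\lfloor N2^{-t}\rfloor$ fresh observations. Let $B_{t-1}$ be the ball centred at the result with radius
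\[ R_{t-1}=\min\Big\{2,\ C_0\big(\Gamma(B_t)+\Lambda(B_t)\sqrt{m+t}\big)/\sqrt{n_t}\Big\}. \]

Next, for any family $\Q'$, put
\[ \zeta(\Q')=\max_ih^2(Q_i,Q'_i),\qquad\Psi(\Q')=\Gamma(\Q')+\Lambda(\Q')\sqrt{m+N\zeta(\Q')}. \]
The infimum of $\Psi$ is positive by Lemma \ref{lem:basic}(i). Fix, independently of the data, a family $\Q'$ that attains it within a factor $2$. Apply Proposition \ref{prop:step} to $\Q'$ and the whole simplex, using all $N$ observations and the parameter $m'=\lceil2m+2N\zeta(\Q')\rceil\geq m+1$. This gives a confidence ball $B'$ of radius at most $C\inf\Psi/\sqrt N$.

Set $\mathcal S_m=B'\cap B_T\cap\dots\cap B_0$. Suppose that the observations are unaltered and $H(\bb)\leq m$. Joint convexity of $h^2$ gives $h^2(\Q_{\bb},\Q'_{\bb})\leq\zeta(\Q')$, so the hypothesis of the proposition holds for $\Q'$ and $m'$. Conditioning successively on the earlier stages, we obtain
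\begin{equation}\label{eq:cover}
\mathbb P(\bb\notin\mathcal S_m)\leq e^{-m-1}+\sum_{t\geq1}e^{-m-t}\leq e^{-m}.
\end{equation}

\paragraph{Step 2: definition of $\hat\beta$.}
For each integer $1\leq m\leq n/4$, form $4m$ disjoint groups of $\lfloor n/(4m)\rfloor$ observations. Any set $G$ of $2m$ groups contains $N\geq n/4$ observations. Let $\mathcal S_{5m}(G)$ be the region computed from them, and define
\[ \mathcal K_m=\bigcup_{|A|=3m}\ \bigcap_{G\subset A,\ |G|=2m}\mathcal S_{5m}(G), \]
where $A$ ranges over sets of groups. In the manner of Lepski \cite{lepski}, take the least $m\leq n/4$ for which $\bigcap_{m\leq l\leq n/4}\mathcal K_l$ is nonempty, and let $\hat\beta$ be a point of this intersection. If there is no such $m$, put $\hat\beta=e_1$. All these sets take finitely many values, so $\hat\beta$ can be chosen measurable.

Let $x=H(\bb)+o+\xi$ and $m_0=\lceil x\rceil$. For every family $\Qb$,
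\begin{equation}\label{eq:HH}
H(\bb)\leq2\sum_jh^2(P_j,\Qb_{\bb})+2n\zeta(\Qb).
\end{equation}
If $m_0>n/4$, both claims are trivial. Indeed, by Lemma \ref{lem:basic}(i) and \eqref{eq:HH}, the right side of \eqref{eq:global} is then at least $4$ for $C$ large enough. Also, $\Phi\leq R$ implies $\Phi\geq\Lambda(B)/2\geq\sqrt\Phi/4$, that is, $\Phi\geq1/16$.

Assume now $m_0\leq n/4$. By \eqref{eq:cover}, outside an event of probability at most
\[ \sum_{m\geq m_0}2^{4m}e^{-5m}\leq e^{-m_0}\leq e^{-\xi}, \]
all the regions $\mathcal S_{5m}(G)$ with $m\geq m_0$, computed from the \emph{unaltered} sample, contain $\bb$. For each such $m$ the adversary leaves at least $3m$ groups intact, so $\bb\in\mathcal K_m$. Hence $\hat\beta\in\mathcal K_{m_0}$.

Two sets of $3m_0$ groups share at least $2m_0$ groups. Therefore $\hat\beta$ and $\bb$ lie in a common region $\mathcal S_{5m_0}(G)$, possibly computed from altered data. The rest of the proof is deterministic.

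\paragraph{Step 3: the size of this region.}
Both points lie in $B'$, so $\|\hat\beta-\bb\|_1\leq C\Psi(\Qb)/\sqrt N$ for every $\Qb$. Together with \eqref{eq:HH}, $m_0\leq x+1$ and $d(\Qb)\geq1$, this proves \eqref{eq:global}.

Let $B=B(a,R)$ contain $\bb$, with $\Phi\leq R$. Since $\bb\in B_t$, we have $B_t\subset B(a,R+2R_t)$. Lemma \ref{lem:basic} and $n_t\geq n2^{-t-3}$ give
\[ R_{t-1}\leq C2^t\,\Phi\sqrt{1+2R_t/R}\leq C_22^t\big(\Phi+\sqrt{R_t\Phi}\big), \]
where we may take $C_2\geq1$. Moreover, $\Phi\geq\Lambda(B)/\sqrt n\geq\sqrt{\Phi/(4n)}$, so $\Phi\geq1/(4n)$. As $2^T\geq n/8$, the inequality
\[ R_t\leq64C_2^2\,4^t\Phi \]
holds for $t=T$. The recursion carries it from $t$ to $t-1$. Both points lie in $B_0$, so $\|\hat\beta-\bb\|_1\leq2R_0\leq128C_2^2\Phi$. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:lower}

It suffices to obtain each term separately. We use the identities \eqref{eq:identities} below. We also use that, if $\beta^\circ\in\W^*$ and $\beta\geq\beta^\circ/2$ coordinatewise, then
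\begin{equation}\label{eq:chi}
\chi^2(\Q_{\beta+u}\|\Q_\beta)\leq2u^\top J(\beta^\circ)u .
\end{equation}
Both $\KL$ and $h^2$ are bounded by $\chi^2$.

\paragraph{Confidence and misspecification.}
Choose $\beta^\circ\in B\cap\W^*$ and a sign vector $v$ such that $\sigma=\sqrt{v^\top\Sigma v}\geq\Lambda(B)/2$, where $\Sigma=\Sigma(\beta^\circ)$. Let $u=\Sigma v/\|\Sigma v\|_1$. Its positive and negative parts $u_\pm$ each have mass $1/2$. Since $\|\Sigma v\|_1\geq\sigma^2$, we have $u^\top J(\beta^\circ)u\leq\sigma^{-2}$. For $0\leq s\leq R/4$, the points
\[ \beta^\pm=\tfrac12\beta^\circ+(\tfrac12-s)a+2su_\pm \]
belong to $B=B(a,R)$ and are at distance $2s$. By \eqref{eq:chi}, the $\chi^2$ divergence of their mixtures is at most $8s^2/\sigma^2$.

If $s=\min\{R,\sigma\eta\}/4$, the law $\Q_{\beta^+}$ is compatible with both parameters, so $\mathcal R_\xi\geq s$. If $s=\min\{R,\sigma\sqrt{\xi/n}\}/4$, the Kullback--Leibler divergence of the samples is at most $\xi/2$. By the Bretagnolle--Huber inequality, any test then has an error probability at least $e^{-\xi/2}/4>e^{-\xi}$. Again $\mathcal R_\xi\geq s$.

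\paragraph{The term in $\Gamma$.}
Now choose $\beta^\circ$ such that $\sigma_i=\sqrt{\Sigma_{ii}(\beta^\circ)}>0$ have sum $\gamma\geq\Gamma(B)/2$, and write $\Sigma=\Sigma(\beta^\circ)$. Put
\[ \ell=\sqrt{2\log(200k)},\qquad\tau=\min\Big\{\frac1{\sqrt n},\frac R{8\gamma(\ell+1)}\Big\},\qquad b=\frac{\beta^\circ}2+\Big(\frac12-\frac R8\Big)a+\frac R{8\gamma}(\sigma_i)_{i\in[k]} . \]
Let $A$ be the set of $z$ in the range of $\Sigma$ with $|z_i|\leq(\ell+1)\sigma_i$ for all $i$. For $z\in A$, the point $b+\tau z$ belongs to $B$ and dominates $\beta^\circ/2$.

Draw $Z\sim\mathcal N(0,\Sigma)$. Then draw the sample $\mathbf X$ from $\Q_{b+\tau Z}^{\otimes n}$ if $Z\in A$, and from $\Q_b^{\otimes n}$ otherwise. With probability at least $0.99$, we have $|Z_i|\leq\ell\sigma_i$ for all $i$.

Fix $l$ and let $y=\Sigma e_l/(4\sigma_l)$. Then $y_l=\sigma_l/4$, $|y_i|\leq\sigma_i/4$ and $y^\top J(\beta^\circ)y=1/16$. We compare the laws of $(Z,\mathbf X)$ and $(Z-y,\mathbf X)$ in total variation. Their first marginals are within $1/8$, by Pinsker's inequality. When $z$ and $z+y$ both belong to $A$, the conditional laws of the sample are within $1/4$, by \eqref{eq:chi} and Pinsker's inequality. The joint laws are therefore within $1/8+1/4+0.01<0.4$.

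Given an estimator, set $\hat z=(\hat\beta-b)/\tau$. The events $|\hat z_l-Z_l|<\sigma_l/8$ and $|\hat z_l-(Z_l-y_l)|<\sigma_l/8$ are disjoint, and their probabilities differ by at most $0.4$. So the first has probability at most $0.7$. The variable
\[ \sum_l\sigma_l\mathbf 1\{|\hat z_l-Z_l|\geq\sigma_l/8\} \]
thus has mean at least $0.3\gamma$ and is bounded by $\gamma$. It is at least $0.1\gamma$ with probability at least $0.2$. Consequently, with probability at least $0.19>e^{-3}$, we have both $Z\in A$ and $\|\hat\beta-(b+\tau Z)\|_1\geq\tau\gamma/80$. This gives $\mathcal R_\xi\geq\tau\gamma/80$, as required. \qed

\subsection{Proof of Theorem \ref{th:huber}}\label{sec:huber}

Write $\omega=\omega_n(\varepsilon)$. It is positive, because $e_1$ and $(1-\varepsilon)e_1+\varepsilon e_2$ are compatible with a common law.

Given a $t$-confusable collection and $\theta\in(0,1]$, replace each triple $(\beta^a,P^a,\overline P)$ by
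\[ \theta(\beta^a,P^a,\overline P)+(1-\theta)(\beta^1,P^1,P^1). \]
By convexity of $\He$ and of $\KL$, the new collection is $\theta t$-confusable. Its separation is multiplied by $\theta$. Hence
\begin{equation}\label{eq:scale}
\text{for $A\geq1$, every $(A/n)$-confusable collection has separation at most $A\omega$.}
\end{equation}

\paragraph{Lower bound.}
Shrink a $(1/n)$-confusable collection with $\theta=1/100$. Every test among the resulting laws errs with average probability at least $1/3$. This follows from Fano's inequality when $N\geq3$, and from Pinsker's inequality when $N=2$. Thus $\mathcal R_3(\He)\geq\omega/200$.

\paragraph{Reduction to a finite space.}
Let $u\in\W$ be uniform and $\mu=\Q_u$, so that $0\leq q_i\leq k$. Partition $\mathscr X$ into finitely many cells on which each $q_i$ varies by at most $\varepsilon$, and record only the cell of each observation. The recorded data follow a Huber model for the discretized classes.

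For a law $P$ on the cells, let $P^\uparrow$ spread the mass of each cell according to $\mu$, and arbitrarily on null cells. If $(\beta,P)$ belongs to the discretized model, then $P^\uparrow\geq(1-\varepsilon)(\Q_\beta-\varepsilon\mu)$. Therefore
\[ \big((\beta+u)/2,\ (P^\uparrow+\mu)/2\big)\in\He . \]
This map halves separations and does not increase divergences. So the modulus of the discretized model is at most $2\omega$. The rest of the proof does not use linear independence, and we may assume that $\mathscr X$ is finite. Then $\He$ is compact.

Put $T=\lceil\sqrt{\log k}\,\rceil$. The pairs $(e_1,Q_1)$ and $(e_2,Q_2)$ are $1$-confusable, so $2\leq n\omega$ by \eqref{eq:scale}. This settles the case $n\leq T$. Otherwise, split the sample into $T+1$ parts of size $n'=\lfloor n/(T+1)\rfloor\geq n/(4T)$.

\paragraph{A first list.}
We estimate each coordinate by the method of \cite{juditsky}. Since $\KL(P\|(P+P')/2)\leq2h^2(P,P')$, property \eqref{eq:scale} gives
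\[ \|\beta-\beta'\|_1\leq\omega\big(1+3nh^2(P,P')\big) \]
for any two pairs in $\He$. Let $\lambda=2n\omega$. By Fan's theorem, with maxima over two such pairs,
\[ \inf_\phi\max\big\{\beta_i-\beta'_i+\lambda\log Pe^{-\phi/\lambda}+\lambda\log P'e^{\phi/\lambda}\big\}=\max\big\{\beta_i-\beta'_i+2\lambda\log(1-h^2(P,P'))\big\}\leq\omega . \]
Take $\phi_i$ for which the left maximum is at most $2\omega$. After adding a constant to $\phi_i$, we have $\lambda\log Pe^{\pm(\phi_i-\beta_i)/\lambda}\leq\omega$ throughout $\He$. Its average $\overline\phi_i$ over the first part then satisfies $\E e^{\pm n'(\overline\phi_i-\beta_i)/\lambda}\leq\sqrt e$. So $\E|\overline\phi_i-\beta_i|\leq CT\omega$.

With probability at least $0.98$, the true $\beta$ is thus within $\ell_1$ distance $CkT\omega$ of $\overline\phi$. A volumetric cover of this ball gives a list $L_0$ containing a point within $\rho_0=\omega$ of $\beta$. Its size satisfies $\log|L_0|\leq s_0/2$, where $s_0=Ck^2$.

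\paragraph{Shortening the list.}
Put
\[ s_j=s_0^{1-j/T},\qquad A=800\,T^2s_0^{1/T},\qquad\rho_{j+1}=2\rho_j+A\omega . \]
Suppose that $j<T$, that $\log|L_j|\leq s_j/2$, and that some $b^*\in L_j$ is within $\rho_j$ of $\beta$. Apply Lemma \ref{lem:online}, with a fresh part of the sample, to those of the compact convex sets
\[ \mathcal P_b=\{P':(\beta',P')\in\He\text{ for some $\beta'$ with }\|\beta'-b\|_1\leq\rho_j\},\qquad b\in L_j, \]
that are nonempty. The true law belongs to $\mathcal P_{b^*}$. Define
\[ F=\{\beta':(\beta',P')\in\He\text{ for some $P'$ with }\KL(P'\|\hat P)\leq400\,T^2s_j/n\}. \]
The bound in the lemma is at most $8Ts_j/n$. By Markov's inequality, with conditional probability at least $1-1/(50T)$, the set $F$ contains a point within $\rho_j$ of $b^*$. That point is within $2\rho_j$ of $\beta$.

Any $N$ points of $F$ with $\log N>s_{j+1}/2$ give an $(A/n)$-confusable collection. By \eqref{eq:scale}, two of them are within $A\omega$. Let $L_{j+1}$ be a maximal subset of $F$ with pairwise distances greater than $A\omega$. Then $\log|L_{j+1}|\leq s_{j+1}/2$, and on the above event $L_{j+1}$ has a point within $\rho_{j+1}$ of $\beta$.

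All the steps succeed with probability at least $0.96>1-e^{-3}$. Since $s_T=1$, the list $L_T$ is then a single point, which we return. If the construction meets an empty set, we return $e_1$. On success, the error is at most
\[ \rho_T\leq2^{T+1}A\omega\leq e^{C\sqrt{\log k}}\omega . \]
This completes the proof. \qed

\section{Proofs of Section \ref{sec:B}}\label{sec:mu}

\subsection{Proof of Proposition \ref{prop:mu}}

Start from \eqref{eq:example} and add new points $1',\dots,K'$. For $b\in[0,1/2]^K$ with average $\overline b$, define
\[ \varpi(0)=1+2\overline b,\qquad\varpi(*)=1-\overline b,\qquad\varpi(i)=1-b_i . \]
Then $Q^b_\pm=\varpi\cdot Q_\pm$ and $Q_i^b=(1-b_i)\delta_i+b_i\delta_{i'}$ are probability distributions. At each old point all classes are multiplied by the same factor. So the Bayes predictor, with $f(i')=e_i$, does not depend on $b$.

The feature $g/\varpi$, extended by zero, is unbiased for $\Q^b$, which is therefore a family. Its second moments are at most twice those in \eqref{eq:examplebound}. By \eqref{eq:CR}, $\Gamma(\Q^b)\leq9\sqrt{2K}\leq13\sqrt k$.

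As null hypothesis, take $b=0$ and $\beta_\pm=1/2$. Its law gives mass $1/3$ to each of $0$ and $*$, and mass $1/(3K)$ to each $i\in[K]$. For the alternatives, put
\[ \delta=\frac{K^{1/4}}{10\sqrt n}\leq\frac1{10\sqrt K},\qquad u=\frac1{1+2\delta},\qquad\theta=\sqrt K\Big(\frac1{1-\delta}-u\Big)\in\big[2\delta\sqrt K,3\delta\sqrt K\big]. \]
For each sign vector $s\in\{-1,1\}^K$ with $s_{2l}=-s_{2l-1}$ for all $l$, take
\[ b_i=\delta(1-s_i),\qquad\beta_\pm=(u\pm\theta)/2,\qquad\beta_i=(1+s_i)(1-u)/K . \]
This $\beta$ lies in $\W$ and is at distance at least $\theta$ from the null parameter. Substitution shows that $\Q^b_\beta$ still gives mass $1/3$ to each of $0$ and $*$, and no mass to the new points. It gives mass $(1+s_i\tau)/(3K)$ to $i$, where
\[ \tau=1-(1-2\delta)(u-\kappa\theta)\in[0,7\delta]. \]

These are Paninski's alternatives \cite{paninski}. Let $s,s'$ be independent and uniform among the allowed sign vectors. The $\chi^2$ divergence of the averaged sample law from the null sample law satisfies
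\[ 1+\chi^2=\E\Big(1+\frac{\tau^2}{3K}\sum_is_is'_i\Big)^n\leq\cosh\Big(\frac{2n\tau^2}{3K}\Big)^{K/2}\leq\exp\Big(\frac{n^2\tau^4}{9K}\Big)\leq1.03 . \]
Their total variation distance is thus below $1/3$. Under the null or under some alternative, any estimator has error at least $\theta/2\geq K^{3/4}/(10\sqrt n)$ with probability at least $1/3$. \qed

\section{Auxiliary results}\label{sec:aux}

\subsection{Proof of Lemma \ref{lem:basic}}\label{sec:basic}

Let $V_g(\beta)=\sum_i\beta_iQ_i(gg^\top)-\beta\beta^\top$ be the covariance matrix of an unbiased feature $g$. It is concave in $\beta$ for the semidefinite order.

For $\beta\in\W^*$, the feature $g^\beta=J(\beta)^{-1}q/(\beta^\top q)$ is unbiased and has covariance $\Sigma(\beta)$. Any unbiased $g$ satisfies $\Q_\beta[(g-g^\beta)(g^\beta)^\top]=0$. This gives the classical inequality
\begin{equation}\label{eq:CR}
V_g(\beta)\succeq\Sigma(\beta),\quad\text{with equality for }g=g^\beta .
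\end{equation}
Writing $\mathbf 1$ for the vector of ones, we also have
\begin{equation}\label{eq:identities}
\Sigma\mathbf 1=0,\qquad\Sigma J\Sigma=\Sigma,\qquad\Sigma(\beta)\succeq\mathrm{diag}(\beta)-\beta\beta^\top .
\end{equation}
The first two follow from $J(\beta)\beta=\mathbf 1$, and the third from $Q_i(gg^\top)\succeq e_ie_i^\top$. If $\beta=(1-t)a+t\beta'$ with $\beta'\in\W^*$ and $0<t\leq1$, concavity gives
\begin{equation}\label{eq:concave}
\Sigma(\beta)=V_{g^\beta}(\beta)\succeq tV_{g^\beta}(\beta')\succeq t\Sigma(\beta').
\end{equation}

Claim (ii) follows from \eqref{eq:concave} by contracting the larger ball towards $a$.

For (i), we have $\sqrt{v^\top\Sigma v}\leq\sum_i\sqrt{\Sigma_{ii}}\leq\sqrt{k\tr\Sigma}$, and $\tr\Sigma$ is the average of $v^\top\Sigma v$ over sign vectors. Taking $\beta'$ uniform and $t=R/2$ in \eqref{eq:concave} gives $\Lambda(B)^2\geq(R/2)(1-1/k)\geq R/4$.

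For (iii), let $u=\Sigma(\beta)v$ and $\sigma^2=v^\top\Sigma(\beta)v$. For small $t>0$, we have $\beta+tu\in\W$ and $h^2(\Q_{\beta+tu},\Q_\beta)\leq t^2u^\top J(\beta)u=t^2\sigma^2$. Thus $t\sigma^2\leq\|tu\|_1\leq Lt\sigma$, and $\sigma\leq L$. \qed

\subsection{Proof of Lemma \ref{lem:design}}

The function $F(\beta;g,w)=\sum_i\Var_\beta(g_i)/w_i$ is continuous and concave in $\beta$, and jointly convex in $(g,w)$. Let $G(\beta)=\inf_{g,w}F(\beta;g,w)$. For $\beta\in B\cap\W^*$, inequality \eqref{eq:CR} and optimization in $w$ give
\[ G(\beta)=\Big(\sum_i\sqrt{\Sigma_{ii}(\beta)}\Big)^2\leq\Gamma(B)^2 . \]
The function $G$ is concave and nonnegative. So for $\beta\in B$ and $\beta'\in B\cap\W^*$, we have $(1-t)G(\beta)\leq G((1-t)\beta+t\beta')\leq\Gamma(B)^2$. Letting $t\to0$ extends the bound to all of $B$. Fan's theorem gives $\inf_{g,w}\max_BF\leq\Gamma(B)^2$, which proves the first claim. The same argument applied to $\Var_\beta(v^\top g)$ proves the second, with $\phi_v=v^\top g$. \qed

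\subsection{Proof of Lemma \ref{lem:mom}}

We add a coupling to the median-of-means argument of Lugosi and Mendelson \cite{lm1,lm2}. Let $N=\lfloor n/M\rfloor\geq n/(2M)$, and let $H_b$ be the sum of $h^2(P_j,P)$ over block $b$. The law of this block is within $\sqrt{2H_b}$ of $P^{\otimes N}$ in total variation. Couple the blocks, independently, with i.i.d.\ blocks from $P$. The expected number of failed couplings is at most $\sqrt{2Mm}\leq M/20$. By Hoeffding's inequality, this number exceeds $M/10$ with probability at most $e^{-M/200}$.

Let $Z_b$ be the average of $g-Pg$ over the $b$th i.i.d.\ block. Put
\[ \mathcal U=\big\{v:\rho\|v\|+\sqrt{M/n}\,\|V^{1/2}v\|\leq1\big\},\qquad S=\sup_{v\in\mathcal U}\sum_{b=1}^M\min\{1,|\langle v,Z_b\rangle|/48\}. \]
Each summand has mean at most $\sqrt2/48$. By symmetrization and contraction, with independent signs $\epsilon_b$,
\[ \E S\leq\frac{\sqrt2M}{48}+\frac2{48\rho}\E\Big\|\sum_b\epsilon_bZ_b\Big\|\leq\frac{\sqrt2M}{48}+\frac2{48\rho}\sqrt{\frac{M\tr V}N}\leq\frac{(\sqrt2+4)M}{48}\leq\frac M8 . \]
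The bounded differences inequality gives $S\leq M/4$ with probability at least $1-e^{-M/32}$. On both events, for each $v\in\mathcal U$, fewer than half of the actual block averages of $\langle v,g-Pg\rangle$ exceed $48$ in absolute value. The claim follows by homogeneity in $v$. \qed

\subsection{Proof of Lemma \ref{lem:online}}

We modify the progressive mixture rule \cite{yang} by choosing a new representative of each set at each step. Solving an optimization problem inside exponential weights is in the spirit of \cite{foster}.

Start with weights $W_0(a)=1$, and let $U$ be uniform on the sample space. At step $t$, let $\pi$ be proportional to $W_{t-1}$. Choose $P_{a,t}\in\mathcal P_a$ and a distribution $\overline P_t$ that jointly minimize
\[ \sum_a\pi(a)\KL(P_{a,t}\|\overline P_t)+n^{-1}\KL(U\|\overline P_t). \]
A minimizer exists by compactness and lower semicontinuity. Update $W_t(a)=W_{t-1}(a)P_{a,t}(X_t)/\overline P_t(X_t)$, and return $\hat P=n^{-1}\sum_t\overline P_t$. If all weights vanish, return $U$.

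Optimality in $\overline P_t$ gives
\[ \overline P_t=\frac{\sum_a\pi(a)P_{a,t}+U/n}{1+1/n}. \]
So $\overline P_t$ has full support, and the total weight grows by a factor at most $1+1/n$ at each step. In particular $W_n(a)\leq eN$ for all $a$.

Suppose that $P\in\mathcal P_a$ and $W_{t-1}(a)>0$. Then $P_{a,t}$ minimizes $\KL(\cdot\|\overline P_t)$ over $\mathcal P_a$. The Pythagorean inequality of \cite{csiszar} states that
\[ \KL(P\|\overline P_t)\geq\KL(P\|P_{a,t})+\KL(P_{a,t}\|\overline P_t). \]
The left side is finite. Hence $W_t(a)>0$ almost surely, and the conditional mean of $\log(W_t(a)/W_{t-1}(a))$ is at least $\KL(P_{a,t}\|\overline P_t)$. Summing over $t$ gives
\[ \E\sum_{t=1}^n\KL(P_{a,t}\|\overline P_t)\leq1+\log N . \]
The distribution $n^{-1}\sum_tP_{a,t}$ belongs to $\mathcal P_a$, and joint convexity of $\KL$ completes the proof. \qed

\end{document}
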